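# What Phase Dithering Discards: The Optimal Self-Noise Law for Noncoherent Over-the-Air Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Noncoherent over-the-air aggregation needs no instantaneous channel-state information (CSI), but it suffers a fading self-noise that transmit power cannot remove. When resource-element energy difference (REED) averages $d$-dimensional updates of norm at most one over $n$ resource elements, its worst-case self-noise is $2d/n$. REED dithers the transmit phases, which erases the correlations between resource elements of a coherence block. We ask how much these correlations are worth.

For long blocks and many clients, they reduce REED's self-noise by a factor of eight. We introduce singular-pair aggregation (SPA), in which each client sends a pair of singular vectors in every block and the server correlates the two parts of the block. SPA is unbiased and its self-noise approaches $d/(4n)$, half that of pilot-aided blind aggregation. We prove that the constant $1/4$ is optimal for open-loop schemes with fixed codebooks and bounded peakiness. The converse covers all unbiased encoder–receiver pairs, and also all biased ones when $d=o(n)$.

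At finite signal-to-noise ratio (SNR), the asymptotic bounds differ by at most 1.42 dB, and by less than 0.16 dB above 10 dB. If the phases are dithered and the receiver is quadratic and unbiased, REED's constant 2 cannot be improved. In Federated Averaging (FedAvg), SPA obtains REED's stationarity guarantee with asymptotically at most one fifth of the resource elements at every SNR.

## I. Introduction

Over-the-air federated learning lets the multiple-access channel add the client updates. Coherent designs align the received signals using instantaneous CSI [2]. Noncoherent designs avoid this alignment, and their error contains a term that persists at infinite SNR. This self-noise determines how many resource elements a given accuracy requires.

Most noncoherent designs encode data in energies [3]–[6]. REED, due to Chen and Bozorgasl [1], assigns $M$ pairs of resource elements to each coordinate and subtracts the energies within each pair. Its self-noise is $1/M=2d/n$. Where coordinates share a coherence block, REED treats their coupling as a nuisance and suppresses it by independent phase dithers. Dahl, Chen, and Larsson [7] compare scalar energy mappings and optimize within the affine family. They also report that removing the dithers from a repeated scalar symbol gains very little. Azimi-Abarghouyi [8] encodes scalar sums in occupancy and bounds the Fisher information of Bernoulli activation designs.

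The blind scheme of Amiri *et al.* [9] does use the coherence block, by correlating the data with an estimate of the sum channel. Its self-noise is $d/(2n)$, the smallest worst-case value that we know of for many clients. This scheme already places a coordinate on every real channel dimension, so it might appear optimal. Existing converses do not settle the matter. Those of [10], [11] concern channels without fading and hold up to constant or logarithmic factors.

This paper determines the optimal constant. We make three contributions.

- **A scheme with self-noise $d/(4n)$.** A block of length $N$ has order $N^2$ cross terms, and their expectations add across clients. SPA encodes in these terms. Its gain over pilots arises because the top singular value of a large square Gaussian matrix is twice the root-mean-square singular value.
- **A matching converse.** We construct hard input distributions from a log-determinant barrier on the covariances that an encoder can produce. The bound allows nonlinear receivers and client-dependent randomized encoders. Unlike a capacity bound, it does not vanish as the SNR grows.
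- **The price of dithering.** Among unbiased schemes with a common encoder and a quadratic receiver, the optimal many-client constant is 2 with dithering and $1/4$ without it.

Several ingredients come from elsewhere. Off-diagonal covariance entries are used for activity detection in [12], and unbiased encoding by sampling from a convex hull appears in [13]. The converse combines the duality-gap estimate of interior-point methods [14] with a finite-difference form of the van Trees argument [15]. Relations between Gaussian width and minimax risk in the Gaussian sequence model are studied in [16].

Section II constructs SPA, and Section III gives the converses. Section IV applies the results to FedAvg and compares the error laws. Section V concludes, and the appendices contain the proofs.

## II. Signed Vector Aggregation with SPA

Client $k\in\{1,\dots,K\}$ holds a vector $u_k$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. The server wants $s=K^{-1}\sum_k u_k$. There are $n=BN$ resource elements, forming $B$ coherence blocks of length $N$. After calibration of the average channel powers, a single-antenna server receives

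$$
y_b=\frac1{\sqrt K}\sum_{k=1}^K h_{k,b}\,x_{k,b}+z_b\in\mathbb C^N,\qquad b=1,\dots,B. \tag{1}
$$

The variables $h_{k,b}\sim\mathcal{CN}(0,1)$ and $z_b\sim\mathcal{CN}(0,I)$ are independent and unknown to all nodes. A *scheme* satisfies the following conditions, with constants $\rho>0$ and $\gamma\ge1$.

**(A1) Open-loop operation.** The law of $x_k=(x_{k,1},\dots,x_{k,B})$ depends only on $k$ and $u_k$. Clients randomize independently of each other and of the channel. The estimate $\hat s$ is a measurable function of $y=(y_1,\dots,y_B)$.

**(A2) Energy.** For every input, $\mathbb E\|x_k\|^2\le n\rho$. Thus $\rho$ bounds the total receive SNR per resource element.

**(A3) Peakiness.** For every input, $\mathbb E\sum_b\|x_{k,b}\|^4\le\gamma B(N\rho)^2$.

The error of a scheme is

$$
D=\sup_{u_1,\dots,u_K\in\mathbb B}\mathbb E\|\hat s-s\|^2 .
$$

A scheme is *unbiased* if $\mathbb E\hat s=s$ for all inputs. Let $P(x_k)$ be the block-diagonal matrix with blocks $x_{k,b}x_{k,b}^*$. Given the transmitted signals,

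$$
y\sim\mathcal{CN}(0,\hat\Sigma),\qquad \hat\Sigma=I+\frac1K\sum_kP(x_k). \tag{2}
$$

Two schemes serve as benchmarks. REED has $n=2Md$, and (A2) permits the gain $\eta=2\rho\sqrt d$. If the $2M$ elements of each coordinate lie in distinct blocks, [1, Proposition 2 and Lemma 1] give

$$
D_{\rm REED}=\frac{2d}{n}\Big(1+\frac1\rho+\frac1{2\rho^2}\Big). \tag{3}
$$

This value is attained when every client holds $(1,\dots,1)/\sqrt d$. REED satisfies (A3) with $\gamma=2$.

For the blind scheme [9], pack two coordinates into each complex symbol and repeat it in $2n/d$ distinct blocks. Give the server $\bar h_b=K^{-1/2}\sum_kh_{k,b}$ at no cost, and let it multiply $y_b$ by $\bar h_b^*$. Since $\operatorname{Var}(\bar h_b^*y_{b,i})=\mathbb E|y_{b,i}|^2$, the unbiased estimate has error

$$
D_{\rm pilot}=\frac d{2n}\Big(1+\frac1\rho\Big). \tag{4}
$$

### A. Basic Singular-Pair Estimator

Split each block into parts of lengths $N_1\le N_2$. Give part $i$ the energy $E_i=N_i\rho_i>0$, where $E_1+E_2=N\rho$. Regard $\mathbb C^{N_1\times N_2}$ as a real Euclidean space with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. A *codebook* consists of real-linear maps $\mathcal A_b:\mathbb R^d\to\mathbb C^{N_1\times N_2}$, with adjoints $\mathcal A_b^\top$.

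Fix an integer $1\le m\le N_1$ and put

$$
\mathcal W=\{W:\ \|W\|_*\le1,\ \|W\|_{\rm op}\le1/m\},
$$

where $\|\cdot\|_*$ is the nuclear norm. The support function of $\mathcal W$ at $X$ is $\bar\lambda_m(X)$, the mean of the $m$ largest singular values of $X$. Define

$$
r=\min_{\|v\|=1}\sum_b\bar\lambda_m(\mathcal A_bv),\qquad
\Lambda_b=\max_{\|v\|=1}\|\mathcal A_bv\|_{\rm op},
$$

and assume $r>0$. The compact convex set $\sum_b\mathcal A_b^\top\mathcal W$ has support function at least $r$ on the unit sphere, so it contains $r\mathbb B$. Client $k$ can therefore solve the convex feasibility problem

$$
\sum_b\mathcal A_b^\top W_{k,b}=r\,u_k,\qquad W_{k,b}\in\mathcal W. \tag{5}
$$

It takes the solution of least Frobenius norm.

In block $b$, the client computes a singular value decomposition $W_{k,b}=\sum_i\lambda_ip_iq_i^*$. With probability $\lambda_i$ it transmits

$$
x_{k,b}=\big(\sqrt{E_1}\,p_i,\ \sqrt{E_2}\,q_i\big),
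$$

and with the remaining probability it is silent. These choices are independent across blocks. The server splits $y_b=(y_{b,1},y_{b,2})$ and outputs

$$
\hat s=\frac1{r\sqrt{E_1E_2}}\sum_b\mathcal A_b^\top\big(y_{b,1}y_{b,2}^*\big). \tag{6}
$$

Each block has energy at most $N\rho$, so (A2) and (A3) hold with $\gamma=1$.

### B. Moment Characterization

**Proposition 1 (Mean and error of SPA).** *The estimator (6) is unbiased, and*

$$
D\le\frac{\sum_b\Lambda_b^2}{r^2}\left[\Big(1+\frac1{\rho_1}\Big)\Big(1+\frac1{\rho_2}\Big)+\frac1m+\frac1K\right]. \tag{7}
$$

Appendix A proves this and the other results of this section.

*Remark 1 (Relation to the benchmarks).* Each block contributes to each coordinate of (6) a term of the form

$$
\operatorname{Re}(y_1^*Ay_2)=\tfrac14\big(\|y_1+Ay_2\|^2-\|y_1-Ay_2\|^2\big).
$$

SPA therefore still subtracts energies, but it measures a different pair for each coordinate from the same samples. Independent phase dithers would make the mean of every such difference zero. When $N_1=1$, the first part of the block acts as a common pilot.

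### C. Long-Block SPA

Let $Z\in\mathbb C^{N_1\times N_2}$ have entries with independent $\mathcal N(0,1)$ real and imaginary parts. Put $\zeta_m=\mathbb E\bar\lambda_m(Z)$.

**Lemma 1 (Codebook existence).** *If $\sqrt B\,\zeta_m>\sqrt{d/m}$, some codebook has $r>0$ and*

$$
\frac{\sum_b\Lambda_b^2}{r^2}\le\left(\frac{\sqrt d+4\sqrt N}{\sqrt B\,\zeta_m-\sqrt{d/m}}\right)^2. \tag{8}
$$

We use this bound in the regime

$$
N\to\infty,\qquad N=o(d),\qquad d=o(nN). \tag{9}
$$

The regime includes every fixed ratio $n/d$, provided that blocks are long and the model is much larger than one block.

**Theorem 1 (Achievable error).** *Fix $\rho>0$ and assume (9). There are SPA schemes such that, uniformly in $K$,*

$$
D\le\Big(1+\frac1K+o(1)\Big)\frac d{n\,\underline\Gamma(\rho)},\qquad
\underline\Gamma(\rho)=\max\left\{\frac{4\rho^2}{(1+\rho)^2},\ \frac{2\rho}{1+\rho}\right\}. \tag{10}
$$

The first branch uses equal parts and improves on (4) for all $\rho>1$. The second uses a short first part and recovers (4).

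## III. Limits of Noncoherent Aggregation

### A. Hard Input Distributions

By (2), mixing the inputs mixes the mean received covariance. We choose the mixture by a randomly tilted convex program.

Let $\mathcal C$ be a nonempty compact convex set of pairs $(v,\Sigma)$, where $v\in\mathbb B$ and $\Sigma\succeq I$ is an $n\times n$ Hermitian matrix. Let $g\sim\mathcal N(0,I_d/d)$. For $a\ge0$ and $\kappa>0$, define

$$
(s_g,\Sigma_g)=\arg\max_{(v,\Sigma)\in\mathcal C}\Big\{a\langle g,v\rangle+\frac1n\ln\det\Sigma-\frac\kappa2\|v\|^2\Big\}. \tag{11}
$$

By strict concavity and compactness, the maximizer is unique and continuous in $g$. Put

$$
\omega=\mathbb E\max_{\mathcal C}\langle g,v\rangle,\qquad
H(a)=\mathbb E\langle g,s_g\rangle,\qquad
\ell(a)=\frac1n\mathbb E\ln\det\Sigma_g .
$$

The next lemma shows that $s_g$ must follow the tilt. The one after it shows that a target which follows the tilt is hard to estimate.

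**Lemma 2 (Barrier gap).** *We have $0\le H(a)\le1$ and*

$$
a\omega\le aH(a)+1-e^{-\ell(a)}+\kappa/4. \tag{12}
$$

**Lemma 3 (Estimation under the tilt).** *Let $\hat\Sigma\succeq I$ be a random matrix with*

$$
\mathbb E[\hat\Sigma\mid g]=\Sigma_g,\qquad \mathbb E\|\hat\Sigma-\Sigma_g\|_F^2\le2n\epsilon .
$$

*Given $(g,\hat\Sigma)$, let $y\sim\mathcal{CN}(0,\hat\Sigma)$. Let $\hat s(y)$ be any estimator with $R=\mathbb E\|\hat s-s_g\|^2<\infty$. Then, for $0<\tau<1$,*

$$
\sqrt{1-\tfrac\tau2}\;\mathbb E\langle g,\hat s\rangle\le
\sqrt{aH(a)+\frac\epsilon\tau}\left(\sqrt{\frac{nR}d}+\sqrt{\frac{2a\tau n}{\kappa d}}\right). \tag{13}
$$

Appendix B proves both lemmas and the two theorems below.

### B. Quadratic Receivers

A receiver is *quadratic* if $\hat s_j=y^*\Theta_jy+o_j$ for Hermitian matrices $\Theta_j$ and real offsets $o_j$. REED and SPA both have this form. An encoder is *dithered* if it multiplies its $n$ symbols by independent private uniform phases.

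**Theorem 2 (Price of dithering).** *Consider an unbiased scheme with a quadratic receiver, in which all clients use the same encoder. For all $d,n,N,K,\rho,\gamma$,*

$$
D\ge\Big(1-\frac1K\Big)\frac{d-1}{4n}. \tag{14}
$$

*If the encoder is dithered, then*

$$
D\ge\Big(1-\frac1K\Big)\frac{2d}n. \tag{15}
$$

By (15), no offset, joint coding of coordinates, or chip weighting lowers REED's many-client self-noise within the dithered class. Without dithering, (10) and (14) place the optimal high-SNR constant in regime (9) between $(1-1/K)/4$ and $(1+1/K)/4$.

### C. Arbitrary Receivers

Define

$$
\overline\Gamma(\rho)=
\begin{cases}
2\ln(1+\rho), & 1+\rho\le\sqrt e,\\[1mm]
\Big(2-\dfrac{\sqrt e}{1+\rho}\Big)^2, & 1+\rho>\sqrt e .
\end{cases}
$$

**Theorem 3 (General converse).** *Fix $\rho$ and $\gamma$. Consider any sequence of schemes with*

$$
d\to\infty,\qquad N(1+n/d)=o(K). \tag{16}
$$

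*Suppose that the schemes are unbiased, or that $d=o(n)$. Then*

$$
\liminf\frac ndD\ \ge\ \frac1{\overline\Gamma(\rho)}\ >\ \frac14 .
$$

Condition (16) allows $K$ to be far smaller than $d$. For fixed $n/d$, it asks only that $K\gg N$. Theorems 1 and 3 together give the main result.

**Corollary 1 (Optimal self-noise law).** *Fix $\rho$ and $\gamma$, and assume (9) and (16). Let $D^\star$ be the infimum of $D$ over unbiased schemes. Then*

$$
\underline\Gamma(\rho)\le\liminf\frac d{nD^\star}\le\limsup\frac d{nD^\star}\le\overline\Gamma(\rho).
$$

*If $d=o(n)$, the same holds for the infimum over all schemes. Both bounds tend to 4 as $\rho\to\infty$, so the optimal self-noise is $d/(4n)$.*

*Remark 2 (Scope).* The worst-case inputs may depend on the codebook. The converses therefore do not cover shared randomness drawn after the inputs are fixed, and they do not cover feedback. Conditions (A3) and (16) keep each client's typical received block energy below the noise level. They exclude the regime in which clients take turns at high power and are decoded separately.

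## IV. SPA-Enabled FedAvg and Comparison

### A. Nonconvex Convergence

Consider FedAvg for $F=K^{-1}\sum_kf_k\ge F_\star$, with $Q$ local steps of size $\beta\le1/(8LQ)$ in each of $T$ rounds. As in [1], each $f_k$ is $L$-smooth. The stochastic gradients are unbiased, have norm at most $G$ and variance at most $\sigma_g^2$, and have noises that are conditionally uncorrelated across clients.

Each local increment $\Delta_k^t$ has norm at most $\beta QG$. Apply SPA to $u_k=\Delta_k^t/(\beta QG)$ and rescale the output. The aggregation error is conditionally unbiased, with second moment at most $(\beta QG)^2D$. These are the only properties of the aggregator used in [1, Theorem 1], which therefore gives the following bound.

**Corollary 2 (FedAvg with SPA).** *The global iterates $w^t$ satisfy*

$$
\begin{aligned}
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le{}&\frac{4(F(w^0)-F_\star)}{\beta QT}+2L^2\beta^2Q^2G^2+8L^3\beta^3Q^3G^2\\
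&+\frac{4L\beta Q}K\sigma_g^2+2L\beta QG^2D .
\end{aligned}
$$

REED obeys the same bound with $D=D_{\rm REED}$. Equal values of $D$ thus give equal guarantees.

### B. Resource Comparison

Table I evaluates the asymptotic formulas. It contains no simulated values.

**Table I.** Efficiency $d/(nD)$. Larger is better.

| $\rho$ | REED (3) | Pilot (4) | SPA, $\underline\Gamma$ | Converse, $\overline\Gamma$ |
|---|---|---|---|---|
| −10 dB | 0.008 | 0.182 | 0.182 | 0.191 |
| 0 dB | 0.200 | 1.000 | 1.000 | 1.382 |
| 10 dB | 0.452 | 1.818 | 3.306 | 3.423 |
| 20 dB | 0.495 | 1.980 | 3.921 | 3.935 |
| $\infty$ | 0.5 | 2 | 4 | 4 |

The ratio of $\underline\Gamma$ to REED's efficiency is $4+2/(\rho+\rho^2)$ for $\rho\le1$, and $4+4\rho^2/(1+\rho)^2$ for $\rho\ge1$. It is always at least 5 and tends to 8 at high SNR.

The remaining gap to the converse is small. For $\rho\ge1$,

$$
\overline\Gamma/\underline\Gamma=\Big(1+\frac{2-\sqrt e}{2\rho}\Big)^2 .
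$$

For $\rho\le1$, the inequality $\overline\Gamma\le2\ln(1+\rho)$ gives $\overline\Gamma/\underline\Gamma\le(1+1/\rho)\ln(1+\rho)\le2\ln2$. The gap is thus at most 1.42 dB and vanishes at both SNR extremes.

## V. Conclusion

REED has the smallest many-client self-noise available to dithered signals with a common encoder and an unbiased quadratic receiver. Keeping the relative phases within long coherence blocks lowers that self-noise from $2d/n$ to $d/(4n)$. Under the conditions of Corollary 1, no further reduction is possible.

SPA needs oscillators that are stable over a block, and its encoder solves a large convex program with an unstructured codebook. We have not given an explicit codebook with fast encoding. The exact constant also remains open at intermediate SNR, for short blocks, and for dithered signals with nonquadratic receivers.

## Appendix A: Proofs for the SPA Estimator

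### A. Proof of Proposition 1

Fix the inputs and a block $b$. Given the transmitted signals, let $\hat\Sigma_{11},\hat\Sigma_{22},\hat\Sigma_{12}$ be the covariance blocks of $(y_{b,1},y_{b,2})$. Then

$$
\hat\Sigma_{12}=\frac{\sqrt{E_1E_2}}K\sum_kX_k,
$$

where $X_k$ is the matrix $p_iq_i^*$ selected by client $k$, or zero. The $X_k$ are independent, with $\mathbb EX_k=W_{k,b}$ and $\|X_k\|_F\le1$. Taking expectations in (6) and using (5) gives $\mathbb E\hat s=s$.

By the definition of $\Lambda_b$,

$$
\|\mathcal A_b^\top(y_{b,1}y_{b,2}^*)\|\le\Lambda_b\|y_{b,1}\|\,\|y_{b,2}\| .
$$

The fourth-moment formula for circular Gaussian vectors gives

$$
\mathbb E\big[\|y_{b,1}\|^2\|y_{b,2}\|^2\,\big|\,x_1,\dots,x_K\big]=\operatorname{tr}\hat\Sigma_{11}\operatorname{tr}\hat\Sigma_{22}+\|\hat\Sigma_{12}\|_F^2 .
$$

Here $\operatorname{tr}\hat\Sigma_{ii}\le E_i+N_i=E_i(1+1/\rho_i)$. The mean $\bar W=K^{-1}\sum_kW_{k,b}$ lies in $\mathcal W$, so $\|\bar W\|_F^2\le\|\bar W\|_*\|\bar W\|_{\rm op}\le1/m$. Hence

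$$
\mathbb E\|\hat\Sigma_{12}\|_F^2\le E_1E_2(1/m+1/K).
$$

The summands of (6) are independent. Bounding the variance of each by its second moment proves (7). ∎

### B. Proof of Lemma 1

We use Gordon's inequalities [17]. Let $\mathcal X\subset\mathbb R^p$ be compact, with all points of norm $\varrho$. Let $w(\mathcal X)=\mathbb E\max_{x\in\mathcal X}\langle\xi,x\rangle$ for $\xi\sim\mathcal N(0,I_p)$. For a $p\times d$ standard Gaussian matrix $\mathbf G$,

$$
\begin{aligned}
\mathbb E\min_{\|v\|=1}\max_{x\in\mathcal X}\langle\mathbf Gv,x\rangle&\ge w(\mathcal X)-\varrho\sqrt d,\\
\mathbb E\max_{\|v\|=1}\max_{x\in\mathcal X}\langle\mathbf Gv,x\rangle&\le w(\mathcal X)+\varrho\sqrt d .
\end{aligned}
$$

Take $\mathcal A_bv=\sum_jv_jZ_{b,j}$, where the $Z_{b,j}$ are independent copies of $Z$.

For the first inequality, let $\mathcal X$ consist of the $B$-tuples of matrices with exactly $m$ nonzero singular values, all equal to $1/m$. Then $\varrho=\sqrt{B/m}$ and $w(\mathcal X)=B\zeta_m$, so

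$$
\mathbb Er\ge\sqrt B\big(\sqrt B\,\zeta_m-\sqrt{d/m}\big)>0 .
$$

Applying the second inequality to the real and imaginary parts of $Z$ gives $\mathbb E\|Z\|_{\rm op}\le2(\sqrt{N_1}+\sqrt{N_2})\le3\sqrt N$. Applying it to $\mathcal X=\{pq^*:\|p\|=\|q\|=1\}$ then gives $\mathbb E\Lambda_b\le\sqrt d+3\sqrt N$. Since $\Lambda_b$ is 1-Lipschitz in the Gaussian entries, the Gaussian Poincaré inequality yields

$$
\mathbb E\Lambda_b^2\le(\sqrt d+3\sqrt N)^2+1\le(\sqrt d+4\sqrt N)^2 .
$$

Let $C$ be the right side of (8). Using $\mathbb Er^2\ge(\mathbb Er)^2$, we obtain $\mathbb E[\sum_b\Lambda_b^2-Cr^2]\le0$. Also $\Lambda_b>0$ almost surely. Some realization therefore satisfies $0<\sum_b\Lambda_b^2\le Cr^2$. ∎

### C. Proof of Theorem 1

Fix $\alpha\in(0,1/2]$. Set $N_1=\lfloor\alpha N\rfloor$ and $m=\lceil\sqrt{N(1+d/n)}\,\rceil$. By (9), $m\to\infty$, $m=o(N)$, and $d/m=o(n)$.

By the Marchenko–Pastur theorem [18], the empirical distribution of the singular values of $Z/\sqrt{2N}$ converges in probability to a law whose support has upper endpoint $e_\alpha=\sqrt\alpha+\sqrt{1-\alpha}$. For each $\delta>0$, a fixed positive fraction of these values thus exceeds $e_\alpha-\delta$ with probability tending to one. Since $m=o(N)$, it follows that $\zeta_m\ge(e_\alpha-o(1))\sqrt{2N}$.

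Proposition 1, Lemma 1, and $N=o(d)$ now give

$$
\frac ndD\le\Big(1+\frac1K+o(1)\Big)\frac{(1+1/\rho_1)(1+1/\rho_2)}{2e_\alpha^2}.
$$

The choice $\alpha=1/2$, $\rho_1=\rho_2=\rho$ gives the first branch of (10). For the second, take $\rho_1=\rho/\sqrt\alpha$, so that $\rho_2\to\rho/(1+\sqrt\alpha)$. Then let $\alpha\to0$ sufficiently slowly along the sequence. ∎

## Appendix B: Converse Proofs

### A. Proof of Lemma 2

First-order optimality in (11) says that, for every $(v,\Sigma)\in\mathcal C$,

$$
\langle ag-\kappa s_g,\,v-s_g\rangle+\frac1n\operatorname{tr}(\Sigma_g^{-1}\Sigma-I)\le0. \tag{17}
$$

Choose $(v,\Sigma)$ to maximize $\langle g,v\rangle$. We have $\langle s_g,v-s_g\rangle\le\|s_g\|-\|s_g\|^2\le1/4$. Since $\Sigma\succeq I$, the arithmetic–geometric mean inequality gives

$$
\frac1n\operatorname{tr}(\Sigma_g^{-1}\Sigma)\ge\frac1n\operatorname{tr}\Sigma_g^{-1}\ge(\det\Sigma_g)^{-1/n}.
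$$

Taking expectations in (17) and applying Jensen's inequality proves (12).

For the range of $H$, write

$$
\mathsf K(\Sigma\|\Sigma')=\operatorname{tr}(\Sigma'^{-1}\Sigma-I)-\ln\det(\Sigma'^{-1}\Sigma)
$$

for the relative entropy of $\mathcal{CN}(0,\Sigma)$ with respect to $\mathcal{CN}(0,\Sigma')$. Apply (17) at two tilts $g$ and $g'$, each with the other's maximizer, and add. This gives

$$
\kappa\|s_g-s_{g'}\|^2+\frac{\mathsf K(\Sigma_g\|\Sigma_{g'})+\mathsf K(\Sigma_{g'}\|\Sigma_g)}n\le a\langle g-g',s_g-s_{g'}\rangle. \tag{18}
$$

For $a>0$, setting $g'=0$ and averaging shows $H(a)\ge0$. For $a=0$, the maximizer is constant and $H(0)=0$. Finally, $H(a)\le\mathbb E\|g\|\le1$. ∎

### B. Proof of Lemma 3

**Step 1: perturb the tilt.** Let $\tilde g$ be a copy of $g$, independent of $(g,\hat\Sigma,y)$. With $\nu=\sqrt{2\tau-\tau^2}$, define

$$
g'=(1-\tau)g+\nu\tilde g,\qquad \xi=\sqrt d\,\big(\nu g-(1-\tau)\tilde g\big).
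$$

The pair $(g,g')$ is exchangeable, and $\xi\sim\mathcal N(0,I_d)$ is independent of $g'$. Since $\mathbb E[g'\mid g]=(1-\tau)g$, the right side of (18) has mean $2a\tau H(a)$. The two divergences in (18) have equal means, so

$$
\mathbb E\|s_g-s_{g'}\|^2\le\frac{2a\tau}\kappa,\qquad
\mathbb E\,\mathsf K(\Sigma_g\|\Sigma_{g'})\le na\tau H(a). \tag{19}
$$

**Step 2: bound the information.** The law $\mathcal{CN}(0,\Sigma_{g'})$ depends only on $g'$. Using it as a reference law, and using convexity of relative entropy,

$$
I(\xi;y\mid g')\le\mathbb E\,\mathsf K(\hat\Sigma\|\Sigma_{g'})
=\mathbb E\,\mathsf K(\hat\Sigma\|\Sigma_g)+\mathbb E\,\mathsf K(\Sigma_g\|\Sigma_{g'}).
$$

The equality holds because $\mathbb E[\hat\Sigma\mid g,g']=\Sigma_g$.

On $\{\Sigma\succeq I\}$, the second derivative of $-\ln\det$ in a Hermitian direction $X$ is $\operatorname{tr}(\Sigma^{-1}X\Sigma^{-1}X)\le\|X\|_F^2$. Taylor's theorem gives $\mathsf K(\hat\Sigma\|\Sigma_g)\le\frac12\|\hat\Sigma-\Sigma_g\|_F^2$. Hence

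$$
I(\xi;y,g')=I(\xi;y\mid g')\le n\big(\epsilon+a\tau H(a)\big). \tag{20}
$$

**Step 3: convert information to correlation.** A law on $\mathbb R^d$ with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $\mathcal N(0,I_d)$. This follows from the variational formula for relative entropy with test function $\langle\mu,\cdot\rangle$. Applied to the conditional law of $\xi$, it gives

$$
\mathbb E\big\|\mathbb E[\xi\mid y,g']\big\|^2\le2I(\xi;y,g').
$$

Recall that $\tilde g$ is independent of $y$ and that $\xi$ is independent of $g'$. The vector $\hat s-s_{g'}$ is a function of $(y,g')$. Therefore

$$
\nu\sqrt d\;\mathbb E\langle g,\hat s\rangle=\mathbb E\langle\xi,\hat s-s_{g'}\rangle
\le\sqrt{2I(\xi;y,g')}\,\Big(\sqrt R+\sqrt{\mathbb E\|s_g-s_{g'}\|^2}\Big).
$$

Insert (19) and (20), and divide by $\sqrt{2\tau d}$. ∎

### C. The Convex Set of a Scheme

Both theorems use the following set. Let $\mathcal U$ be a finite $\delta$-net of the unit sphere, and put $P_k(u)=\mathbb E[P(x_k)\mid u_k=u]$. Let $\mathcal C$ consist of all pairs

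$$
\frac1K\sum_k\sum_{u\in\mathcal U}\pi_k(u)\,\big(u,\ I+P_k(u)\big), \tag{21}
$$

where $\pi_1,\dots,\pi_K$ are probability vectors on $\mathcal U$. This set is a polytope, and (A2) gives $\operatorname{tr}\Sigma\le n(1+\rho)$ on it. The Poincaré inequality gives $\operatorname{Var}\|g\|\le1/d$, so

$$
\omega\ge(1-\delta)\,\mathbb E\|g\|\ge(1-\delta)\sqrt{1-1/d}. \tag{22}
$$

### D. Proof of Theorem 2

Assume $K\ge2$ and $D<\infty$. Put

$$
D'=\frac D{1-1/K},\qquad V(\Sigma)=\sum_j\operatorname{tr}(\Theta_j\Sigma\Theta_j\Sigma).
$$

When $y\sim\mathcal{CN}(0,\Sigma)$, the total variance of $\hat s$ is $V(\Sigma)$.

**Step 1: bound the variance of every mixture.** Draw the inputs independently from a finitely supported law $\pi$, and let $\Sigma^\pi=I+\mathbb EP(x_1)$. Condition on the inputs and transmitted signals, and then expand the quadratic form $V$. This gives

$$
D\ge\mathbb EV(\hat\Sigma)=\Big(1-\frac1K\Big)V(\Sigma^\pi)+\frac1K\,\mathbb EV\big(I+P(x_1)\big).
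$$

The last term is nonnegative, so $V(\Sigma^\pi)\le D'$. Unbiasedness gives $\mathbb E_\pi[u]_j=\operatorname{tr}(\Theta_j\Sigma^\pi)+o_j$.

**Step 2: prove (14).** Because the encoder is common, every point of $\mathcal C$ equals $(\mathbb E_\pi u,\Sigma^\pi)$ for some $\pi$. Apply Lemma 3 with $\hat\Sigma=\Sigma_g$ and $\epsilon=0$. By Step 1, $\mathbb E[\hat s\mid g]=s_g$ and $R\le D'$. Letting $\tau\to0$ in (13) yields $H(a)\le anD'/d$.

Substitute this into (12), drop the exponential, and let $\kappa\to0$. We obtain

$$
a\omega\le a^2nD'/d+1\qquad\text{for all }a>0 .
$$

Thus $\omega^2\le4nD'/d$. Letting $\delta\to0$ in (22) proves (14).

**Step 3: prove (15).** Suppose that all clients hold the unit vector $u$. Dithering makes the mean covariance diagonal, with entries $e_i(u)\ge0$. Let $v_i=((\Theta_j)_{ii})_{j\le d}$ and $o=(o_j)_{j\le d}$. Step 1 gives

$$
u-o=\sum_ie_i(u)v_i,\qquad
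\sum_ie_i(u)^2\|v_i\|^2\le\sum_{j,i,l}|(\Theta_j)_{il}|^2e_i(u)e_l(u)\le D' .
$$

By the Cauchy–Schwarz inequality,

$$
1-\langle u,o\rangle\le\sqrt{D'}\,\Big(\sum_{i:\,v_i\ne0}\big[\langle u,v_i/\|v_i\|\rangle\big]_+^2\Big)^{1/2}.
$$

Average over $u$ uniform on the sphere. Each squared positive part has mean $1/(2d)$, so Jensen's inequality gives $1\le\sqrt{D'n/(2d)}$. ∎

### E. Proof of Theorem 3

We may pass to a subsequence along which $nD/d$ tends to its lower limit $\Delta$, and assume $\Delta<\infty$. Use the set (21) with $\delta=1/d$, so that $\omega\to1$. Fix $\kappa>0$.

**Step 1: realize the tilted distribution.** Fix $a\ge0$. For each $g$, choose the weights $(\pi_k)$ of least Euclidean norm that represent $(s_g,\Sigma_g)$ in (21). This choice is measurable. Given $g$, draw $u_k\sim\pi_k$ independently and run the scheme. Then $\mathbb E[s\mid g]=s_g$ and $\mathbb E[\hat\Sigma\mid g]=\Sigma_g$.

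Conditional independence and (A3) give

$$
\mathbb E\|s-s_g\|^2\le\frac1K,\qquad
\mathbb E\|\hat\Sigma-\Sigma_g\|_F^2\le\frac1{K^2}\sum_{k,b}\mathbb E\|x_{k,b}\|^4\le\frac{\gamma nN\rho^2}K .
$$

Lemma 3 therefore applies with $\epsilon=\gamma N\rho^2/(2K)$ and $\sqrt R\le\sqrt D+K^{-1/2}$. By (16), $nR/d\le\Delta+o(1)$.

**Step 2: bound the response to the tilt.** We have

$$
\mathbb E\langle g,\hat s\rangle-H(a)=\mathbb E\langle g,\hat s-s\rangle .
$$

This is zero for an unbiased scheme. In general its magnitude is at most $\sqrt D$, which tends to zero if $d=o(n)$.

Choose $\tau=\sqrt{\epsilon/(1+n/d)}$. By (16), the quantities $\tau$, $\epsilon/\tau$, and $\tau n/d$ all tend to zero. Inequality (13) becomes

$$
H(a)-o(1)\le\sqrt{aH(a)+o(1)}\,\big(\sqrt\Delta+o(1)\big).
$$

Consequently, for every fixed $a\ge0$,

$$
\limsup H(a)\le a\Delta. \tag{23}
$$

**Step 3: use the energy constraint.** Let $\phi(a)$ be the expected optimal value in (11). Using the maximizer at $a$ as a candidate at $a'$ shows that $\phi(a')\ge\phi(a)+(a'-a)H(a)$. Thus $\phi$ is convex and Lipschitz with subgradient $H$, and

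$$
\phi(a)=\phi(0)+\int_0^aH(t)\,dt .
$$

The trace bound on $\mathcal C$ gives $\phi(0)\le\ln(1+\rho)$. Also, $\phi(a)\ge aH(a)+\ell(a)-\kappa/2$. Since $H\le1$, the reverse Fatou lemma and (23) give

$$
\limsup\big(aH(a)+\ell(a)\big)\le\ln(1+\rho)+\frac{a^2\Delta}2+\frac\kappa2. \tag{24}
$$

**Step 4: combine the bounds.** For $0<c\le1$, the inequality $e^x\ge1+x$ gives $e^{-\ell}\ge c(1-\ell-\ln c)$. Hence (12) implies

$$
a\omega\le(1-c)\,aH(a)+c\big(aH(a)+\ell(a)\big)+1-c+c\ln c+\frac\kappa4 .
$$

Apply (23) and (24), and then let $\kappa\to0$. For every $a>0$,

$$
a\le\Big(1-\frac c2\Big)\Delta\,a^2+1-c+c\ln\big(c(1+\rho)\big).
$$

If $p,q\ge0$ and $a\le pa^2+q$ for all $a>0$, then $4pq\ge1$. The choice $c=1$ therefore gives $2\Delta\ln(1+\rho)\ge1$. When $1+\rho>\sqrt e$, the choice $c=\sqrt e/(1+\rho)$ gives $\Delta(2-c)^2\ge1$. In both cases $\Delta\ge1/\overline\Gamma(\rho)$. ∎
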